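# Learning to Diversify from a Greedy User: What Is the Reading Order Worth?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for learning diversified rankings from implicit feedback measure that feedback against an optimal ranking, which is NP-hard to find for the user as well as for the system. We study a user who instead reads $k$ documents greedily, under an unknown non-negative combination of monotone submodular features. We ask what fraction of the optimal utility a polynomial-time learner can guarantee when $k$ is large.

If the reads are reported in $b$ equal, consecutive, unordered batches, a perceptron attains the fraction

$$\rho_b=1-e^{-1}-2b\sinh\!\big(\tfrac1{2b}\big)\,e^{-3/2}.$$

This is $(1-1/e)^2\approx0.400$ for set-valued feedback, and it increases to $\rho_\infty=1-e^{-1}-e^{-3/2}\approx0.409$. Assuming one-way functions secure against circuits, $\rho_b$ is optimal for every fixed $b$, and $\rho_\infty$ cannot be exceeded even with batches of at most $k^\delta$ documents, for any fixed $\delta>0$. If local pseudorandom generators exist as well, each polynomial regret bound for a fraction above $\rho_\infty$ already fails at some constant batch length.

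The lower bounds hold for Boolean documents and weights, i.i.d. corpora, and every tie-breaking rule. In the same Boolean setting, the complete order with known tie-breaking yields $1-1/e\approx0.632$. The gap arises because the greedy algorithm can evaluate any circuit in the order of its choices, while the set of its choices reveals only the output.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Coactive Learning, Greedy Algorithm, Submodularity, Lower Bounds

## 1. INTRODUCTION

A system that learns from its users depends on how well those users choose. Consider a visitor to a news site who has time for $k$ articles. She is unlikely to solve a maximum coverage problem. More plausibly, she opens the article that interests her most, then the one that adds most to it, and so on. This greedy behavior earns her at least a $1-1/e$ fraction of the optimal utility. A system that knew her interests could do equally well by running the same procedure. Can it learn to do so from the articles she reads?

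Raman, Shivaswamy and Joachims [18] introduced online algorithms that learn a submodular utility from such sets of read documents. Their regret bounds contain a term, caused by approximate inference, that does not vanish over time. For a greedy user, the worst-case form of these bounds certifies about 5% of the optimal utility.

In this paper, we determine how far that guarantee can be raised. The answer depends on what the log records about the *order* of the reads.

| Feedback | Best efficient fraction | Assumption for optimality |
|---|---|---|
| Set of documents, as in [18] | $(1-1/e)^2\approx0.400$ | one-way functions |
| A fixed number $b$ of batches | $\rho_b$ | one-way functions |
| Batches of length up to $k^\delta$, $0<\delta<1$ | $1-e^{-1}-e^{-3/2}\approx0.409$ | one-way functions |
| Complete order, unknown tie-breaking | $1-e^{-1}-e^{-3/2}\approx0.409$ | one-way functions |
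| Complete order, known tie-breaking | $1-1/e\approx0.632$ | none |

One perceptron attains the first four rows for all monotone submodular features, with dimension-free regret. The last row assumes Boolean coverage features and polynomially bounded integer weights. All lower bounds hold in that restricted setting, are asymptotic in $k$, and allow the learner polynomially many rounds.

With set-valued feedback, then, the greedy factor must be paid twice. This happens although the user is noise-free, lies in the model class, and runs the system's own ranking procedure. Timestamps recover little of the loss unless they are extremely fine. The obstacle is computational, since a learner with unlimited time attains $1-1/e$ from sets alone.

## 2. RELATED WORK

Coactive learning [21] has vanishing regret when inference is exact and feedback is informative. Submodular utilities were treated in [18] and, for populations of users, in [17]. Goetschalckx et al. [7] consider locally optimal solvers and bound the effort of the expert. Recent work on online inverse optimization achieves optimal total regret $O(\sqrt m)$ in dimension $m$ [10], but it assumes an optimal user and exact linear optimization. With cardinal feedback, Yue and Guestrin [23] attain the fraction $1-1/e$.

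Learning submodular functions from example sets is studied in [15, 22]. Closest to our question is the inverse submodular maximization of Shi et al. [20], who seek weights under which the greedy algorithm outputs a given set. They observe that an ordered output gives linear constraints, and they treat unordered outputs by branch and bound. We are not aware of earlier lower bounds on the utility that can be learned from a greedy user.

Several of our tools come from elsewhere. Scaling a comparator by an approximation factor appears in [13], and updating at the first wrong decision is due to Collins and Roark [2]. Differently scaled copies of Feige's coverage instances [5] are used in [6, 19], and [19] also compares the greedy algorithm with solutions of several sizes at once. Our circuit gadget builds on the P-completeness of the lexicographically first maximal independent set [3].

Cryptographic hardness of learning is classical [14], and our use of local generators follows Daniely and Vardi [4]. Joshi et al. [12] show that iterated threshold functions are easy to learn when intermediate steps are shown and hard when they are hidden. In our setting every chosen document is shown, and only the order is hidden.

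## 3. LEARNING PROBLEM AND MODEL

Suppose that the visitor reads $d_5,d_2,d_9,d_3$, in this order. One log may store only the set $\{d_2,d_3,d_5,d_9\}$. Another may have coarse timestamps and store $\{d_2,d_5\}$ followed by $\{d_3,d_9\}$. A third may store the whole sequence. Our model covers all three.

In round $t=0,1,\dots$, the learner sees a corpus $\mathbf x_t$ and presents a ranking whose top $k$ documents form $\mathbf y_t$. It earns the unobserved utility $U(\mathbf x_t,\mathbf y_t)$. As a set function, $U(\mathbf x_t,\cdot)$ is monotone, submodular, and zero on the empty set. We write $\mathbf y_t^*$ for an optimal set of $k$ documents.

The **gain** of a document $d$ given a set $S$ is $U(\mathbf x_t,S\cup\{d\})-U(\mathbf x_t,S)$. A **greedy user** reads $k$ documents from anywhere in the corpus, each time taking an unread document of largest gain.

Let $k=b\ell$. In **$b$-batch feedback**, the learner observes the sets $\bar{\mathbf y}_t^1\subset\dots\subset\bar{\mathbf y}_t^b$, where $\bar{\mathbf y}_t^j$ holds the first $j\ell$ documents read. Thus $b=1$ gives set-valued feedback, and batch length $\ell=1$ gives the complete order.

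To accommodate imperfect users, let $\xi_t\ge0$ be the least slack for which

$$U(\mathbf x_t,\bar{\mathbf y}_t^j)\ge(1-e^{-j/b})\,U(\mathbf x_t,\mathbf y_t^*)-\xi_t\qquad(j=1,\dots,b).\tag{1}$$

A greedy user has $\xi_t=0$, because $i$ greedy steps earn at least a $1-e^{-i/k}$ fraction of the optimum [16].

We measure performance by the **$\rho$-regret**

$$REG_T(\rho):=\frac1T\sum_{t=0}^{T-1}\big(\rho\,U(\mathbf x_t,\mathbf y_t^*)-U(\mathbf x_t,\mathbf y_t)\big).\tag{2}$$

A learner **attains** $\rho$ if its expected $\rho$-regret is at most a polynomial in the problem size and the norms of the weights and features, divided by a fixed positive power of $T$. It is **efficient** if each round takes time polynomial in the problem size and $t$. Learners may be randomized and need not maintain a weight vector.

## 4. UTILITY MODEL AND GREEDY RANKING

Following [18], we let

$$U(\mathbf x,\mathbf y)=\mathbf w^\top\phi(\mathbf x,\mathbf y),\qquad \mathbf w\in\mathbf R^m,\ \mathbf w\ge0.$$

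Each coordinate of $\phi(\mathbf x,\cdot)$ is efficiently computable, monotone, submodular, and zero on the empty set. We assume $\|\phi(\mathbf x,\mathbf y)\|\le R$ for $|\mathbf y|\le k$.

In the **Boolean MAX model**, a document is a set of features, and $\phi^i(\mathbf x,\mathbf y)$ indicates whether some document of $\mathbf y$ contains feature $i$. The utility is then the total weight of the covered features.

> **Algorithm 1: Greedy$(\mathbf v,\mathbf x)$.**
> Start with $S=\emptyset$. Repeat $k$ times: append to $S$ a document $d\in\mathbf x\setminus S$ that maximizes $\mathbf v^\top\phi(\mathbf x,S\cup\{d\})$.

The usual analysis compares Algorithm 1 with one set of size $k$. We need to compare it with all observed prefixes together. For $j=1,\dots,b$, define

$$\sigma_j=\frac32-\frac{j-1/2}{b},\qquad \lambda_j=e^{-\sigma_{j+1}}-e^{-\sigma_j},$$

with $\sigma_{b+1}=0$. Then $\sum_j\sigma_j=b$, each $\lambda_j$ is positive, and $\sum_j\lambda_j<1$.

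**LEMMA 1.** *Let $\mathbf v\ge0$ and $f=\mathbf v^\top\phi(\mathbf x,\cdot)$. For any sets $\mathbf z^1,\dots,\mathbf z^b$ with $|\mathbf z^j|=j\ell$,*

$$f(\mathrm{Greedy}(\mathbf v,\mathbf x))\ge\sum_{j=1}^b\lambda_jf(\mathbf z^j).$$

*Moreover, $\sum_j\lambda_j(1-e^{-j/b})=\rho_b$.*

PROOF. Let $\Gamma(i)$ be the value after $i$ greedy steps, and interpolate linearly on $[0,k]$. For $\tau\in(i,i+1)$ and any $j$, monotonicity and submodularity give

$$\Gamma'(\tau)\ge\frac{f(\mathbf z^j)-\Gamma(i)}{j\ell}\ge\frac{f(\mathbf z^j)-\Gamma(\tau)}{j\ell}.$$

Hence $e^{\tau/(j\ell)}(f(\mathbf z^j)-\Gamma(\tau))$ is non-increasing.

Cut $[0,k]$ into consecutive intervals of lengths $j\ell(\sigma_j-\sigma_{j+1})$, for $j=1,\dots,b$. These lengths sum to $\ell\sum_j\sigma_j=k$. Let $\Gamma_j$ be the value at the end of interval $j$, with $\Gamma_0=0$. Then

$$f(\mathbf z^j)-\Gamma_j\le e^{-(\sigma_j-\sigma_{j+1})}\big(f(\mathbf z^j)-\Gamma_{j-1}\big).$$

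This rearranges to $e^{-\sigma_{j+1}}\Gamma_j-e^{-\sigma_j}\Gamma_{j-1}\ge\lambda_jf(\mathbf z^j)$. Summing over $j$ proves the first claim.

For the second, put

$$\mu_j:=e^{-(j-1)/b}-e^{-j/b}=2\sinh\!\big(\tfrac1{2b}\big)\,e^{-(j-1/2)/b}.\tag{3}$$

Exchanging the order of summation gives $\sum_j\lambda_j(1-e^{-j/b})=\sum_j\mu_j(1-e^{-\sigma_j})$. The $\mu_j$ sum to $1-e^{-1}$, and each $\mu_je^{-\sigma_j}$ equals $2\sinh(\frac1{2b})e^{-3/2}$. □

## 5. ONLINE LEARNING ALGORITHMS

Section 5.1 gives an algorithm for any number of batches. Section 5.2 shows what the complete order adds.

### 5.1 Prefix Perceptron

Algorithm 2 modifies the clipped perceptron of [18]. It replaces the feature vector of the feedback by a combination of prefixes whose score greedy inference can always match.

> **Algorithm 2: Prefix Perceptron.**
> Set $\mathbf w_0=\mathbf 0$. In round $t$:
> 1. Present $\mathbf y_t=\mathrm{Greedy}(\mathbf w_t,\mathbf x_t)$.
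> 2. From the feedback, form $\psi_t=\sum_j\lambda_j\phi(\mathbf x_t,\bar{\mathbf y}_t^j)$.
> 3. Set $\mathbf w_{t+1}=\max\{\mathbf 0,\ \mathbf w_t+\psi_t-\phi(\mathbf x_t,\mathbf y_t)\}$, coordinate-wise.

**THEOREM 2.** *For every $\mathbf w\ge0$ and every sequence of corpora, Algorithm 2 satisfies*

$$REG_T(\rho_b)\le\frac1T\sum_{t=0}^{T-1}\xi_t+\frac{\sqrt2\,R\|\mathbf w\|}{\sqrt T}.$$

PROOF. Let $\Delta_t=\psi_t-\phi(\mathbf x_t,\mathbf y_t)$. Both terms are non-negative vectors of norm at most $R$, so $\|\Delta_t\|^2\le2R^2$. Lemma 1 gives $\mathbf w_t^\top\Delta_t\le0$. Clipping does not increase the norm, and therefore $\|\mathbf w_T\|^2\le2R^2T$.

Since $\mathbf w\ge0$, clipping does not decrease the inner product with $\mathbf w$. Thus

$$\sum_t\mathbf w^\top\Delta_t\le\mathbf w^\top\mathbf w_T\le R\|\mathbf w\|\sqrt{2T}.$$

Finally, (1) and Lemma 1 give $\mathbf w^\top\psi_t\ge\rho_bU(\mathbf x_t,\mathbf y_t^*)-\xi_t$. □

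For comparison, the bound of [18] allows the learner to trail the user by $\beta R\|\mathbf w\|$ indefinitely. Here $1/(1+\beta)$ is the greedy approximation factor, so $\beta=1/(e-1)$ in the worst case. Even if $U(\mathbf x_t,\mathbf y_t^*)=R\|\mathbf w\|$, this certifies only $1-1/e-\beta\approx0.05$ of the optimum. Theorem 2 gives $0.400$ from the same feedback.

With exact inference one can instead take $\psi_t=\phi(\mathbf x_t,\bar{\mathbf y}_t^b)$, as in [21]. The same proof then gives $1-1/e$, but the learner is no longer efficient.

### 5.2 Learning from the Complete Order

When $\ell=1$, each read is a linear constraint on $\mathbf w$, and the early-update technique of [2] applies. We include the short argument for contrast with Section 6. Suppose that corpora have at most $M$ documents, and let $\mathrm{pos}(d)\in\{1,\dots,M\}$ be the position of $d$ in its corpus.

**PROPOSITION 3.** *Consider the Boolean MAX model with integer weights, $\ell=1$, and a greedy user who breaks ties by smallest position. An efficient learner reproduces her reading sequence in all but $M^2m\|\mathbf w\|^2$ rounds. It therefore attains $1-1/e$.*

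PROOF. Starting from $\mathbf w_0=\mathbf 0$, build the ranking by repeatedly maximizing the score

$$\mathbf w_t^\top\phi(\mathbf x_t,S\cup\{d\})-\mathrm{pos}(d)/M.$$

With $\mathbf w$ in place of $\mathbf w_t$, the user's choice maximizes this score with margin at least $1/M$.

Suppose that the two sequences first differ after a prefix $S$, where the user takes $\bar d$ and the learner takes $d$. Put $\Delta=\phi(\mathbf x_t,S\cup\{\bar d\})-\phi(\mathbf x_t,S\cup\{d\})$. Then $(\mathbf w-\mathbf w_t)^\top\Delta\ge1/M$ and $\|\Delta\|^2\le m$. The update $\mathbf w_{t+1}=\mathbf w_t+\Delta/(Mm)$ reduces $\|\mathbf w-\mathbf w_t\|^2$ by at least $1/(M^2m)$. No update is made in other rounds. □

## 6. LOWER BOUNDS

We now show that Theorem 2 is optimal, even in the Boolean setting of Proposition 3. Security always means security against polynomial-size circuits, and $\kappa$ is the security parameter.

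Besides one-way functions, one case uses **local pseudorandom generators** [8, 1, 4], in the following form. For every $a>1$ there is a predicate $Q$ of constant arity with this property. Draw a uniform key $\mathbf s\in\{0,1\}^\kappa$ and $\lceil\kappa^a\rceil$ independent uniform tuples of distinct key positions. Given the tuples, polynomial-size circuits distinguish the values of $Q$ on the indicated key bits from uniform bits with advantage $o(1)$.

**THEOREM 4.** *Assume that one-way functions exist. Fix $\epsilon>0$, an integer $c\ge1$, and one of the following cases.*

- *(a) The number of batches is a given constant $b$, and $\rho=\rho_b$.*
- *(b) The batch length is at most $k^\delta$ for a given constant $\delta>0$, and $\rho=\rho_\infty$.*
- *(c) Local pseudorandom generators also exist, the batch length is a suitable constant depending on $\epsilon$ and $c$, and $\rho=\rho_\infty$.*

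*Then there are Boolean MAX problems of that kind, with $m\to\infty$ and at most $m$ documents per corpus, having the following properties. Each problem draws a user $\mathbf w\in\{0,1\}^m$ together with a corpus distribution, and then draws corpora i.i.d. The greedy user's feedback does not depend on how she breaks ties. There is a number $V\ge1$ with $U(\mathbf x_t,\mathbf y_t^*)\ge V$ always, while every efficient learner has, for all large $m$,*

$$\mathbf E[U(\mathbf x_t,\mathbf y_t)]\le(\rho+\epsilon)V\qquad\text{for all }t<m^c.$$

In particular, some user forces $\mathbf E[REG_T(\rho+2\epsilon)]\ge\epsilon$ at $T=m^c$. Since $R,\|\mathbf w\|\le\sqrt m$, a large enough $c$ contradicts any given polynomial regret bound.

The construction works as follows. Each corpus contains copies of a hard coverage instance, along with an encryption of its solution. The key is stored in the user's weights. Her first reads decrypt the solution, and her remaining reads follow it. She never reads the best documents, so her feedback does not identify them. The learner is left to approximate a solution that is itself only approximate.

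### 6.1 Setup

**Hard coverage instances.** An instance $I$ consists of integers $N,q$ and sets $S_1,\dots,S_n\subseteq[N]$, each of size $N/q$. A *solution* is a set $P\subseteq[n]$ of $q$ indices whose sets partition $[N]$. Given $\eta>0$, call $J\subseteq[n]$ *surprising* if

$$\Big|\bigcup_{i\in J}S_i\Big|>\big(1-e^{-|J|/q}+\eta\big)N.$$

We use Feige's theorem [5] in the form given by Feige, Lovász and Tetali [6]:

> For every small $\eta>0$, it is NP-hard to distinguish instances that have a solution from instances that have no surprising set.

In [6] the bound is written as $1-(1-1/q)^{|J|}+\eta$ for $|J|\le c_0q$, where $c_0$ is any constant. Our form follows because instances with bounded $q$ can be solved by enumeration, and no $J$ with $|J|\ge q\ln(1/\eta)$ is surprising.

**LEMMA 5.** *If one-way functions exist, there are polynomially bounded $N,q,n$, depending only on $\kappa$ and $\eta$, and a distribution $\mathcal H$ on instances with solutions $(I,P)$ having these parameters, such that polynomial-size circuits given $I$ find a surprising set with negligible probability.*

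PROOF. One-way functions yield a pseudorandom generator $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ [11]. Its range is in NP. So there is a polynomial-time map $u\mapsto I(u)$ such that $I(u)$ has a solution when $u$ is in the range, and has no surprising set otherwise.

Draw $I(G(z))$ for uniform $z$, conditioned on the likeliest of the polynomially many values of $(N,q,n)$, and attach any solution. This defines $\mathcal H$.

A circuit with non-negligible success on $\mathcal H$ also has non-negligible success on $I(G(z))$. On $I(u)$ with $u$ uniform, it succeeds with probability at most $2^{-\kappa}$. Success can be checked efficiently, so such a circuit would break $G$. □

**Encryption.** Extend the key $\mathbf s$ by the constants $s_{\kappa+1}=0$ and $s_{\kappa+2}=1$. A ciphertext for one bit will be a list of pointers $p_1,\dots,p_\nu\in[\kappa+2]$. It decrypts to $C(s_{p_1},\dots,s_{p_\nu})$ for a fixed circuit $C$. Public bits are written as pointers to the two constants.

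In cases (a) and (b), take a pseudorandom function $f_{\mathbf s}:\{0,1\}^\kappa\to\{0,1\}$, which exists if one-way functions do [9, 11]. The encryption of a bit $\chi$ points to all key bits and publishes a fresh random $z$ and $f_{\mathbf s}(z)\oplus\chi$. Here $C$ has polynomial size.

In case (c), the encryption points to a fresh random tuple of key bits and publishes the XOR of $\chi$ with the value of $Q$ on that tuple. Here $C$ has constant size.

In both schemes the masks are pseudorandom. Hence polynomial-size circuits distinguish the bitwise encryption of any message from that of the all-zero message with advantage $o(1)$. This holds for any polynomial message length in the first scheme, and for length up to $\kappa^a$ in the second.

### 6.2 Can the order hide a computation?

Write $C$ with nodes $1,\dots,g$ in topological order. The first $\nu$ nodes are inputs, and each other node is the NOR of one or two distinct earlier nodes. Append two *terminals*: node $g+1$ negates the output of $C$, and node $g+2$ negates node $g+1$.

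Put $E=g+3$ and $D=E^2$. Given integers $F\ge0$ and $B\ge2D+F$, a **gadget with base $B$** has one document for each node, and the following features.

- Each wire has a feature contained in the documents at its two ends. Its weight is $E$, except that the wire between the terminals has weight $B-D-F$.
- For each input $v$ and each $p\in[\kappa+2]$ there is a *key feature* of weight $Es_p$. Document $v$ contains only the one with $p=p_v$.
- Document $g+1$ contains some *flags* of total weight at most $F$. These are the only features shared with documents outside the gadget.
- Each document $v$ has a private feature that brings its total weight to $B-v$, where a key feature is counted as $E$ regardless of its actual weight.

Thus an input document whose bit is 0 actually has total weight $B-v-E$. The ciphertext affects which features the documents contain, but it does not affect any weight.

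For $v\le g$, the private weight is at least $B-g-(g+1)E$, which exceeds $B-D$. For each terminal it is at least $D-(g+2)-E\ge0$.

**LEMMA 6.** *Suppose that no feature of the gadget is covered yet, and that all unread documents outside it have gain at most $B-D$. Under any tie-breaking, the next $g+1$ greedy reads are the documents $1,\dots,g$ and one terminal, in some order. That terminal is $g+1$ exactly when the ciphertext decrypts to 0. The other terminal then has gain below $D+F$.*

PROOF. Call an unread gadget document *intact* if it is not an input with bit 0 and none of its neighbors has been read. An intact document $v$ has gain $B-v>B-E$. Every other document has gain below $B-E$. So, as long as intact documents exist, the user reads the one of least index.

No document becomes intact again, so the indices read in this phase increase. It follows that $v$ is read in this phase exactly when it is not an input with bit 0 and none of its lower-indexed neighbors is read in this phase. The lower-indexed neighbors of a gate are its inputs. By induction, the phase reads exactly the nodes of value 1. These include exactly one terminal, which is $g+1$ if and only if $C$ outputs 0.

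The other terminal has now lost the feature of weight $B-D-F$, so its gain is below $D+F\le B-D$. Each unread document $v\le g$ retains its private feature and has gain above $B-D$. All of these documents are therefore read next. □

The user reads the nodes of value 1 first and the remaining non-terminal nodes afterwards. The order records the whole computation, while the set records only its output.

### 6.3 What does the user read?

**Parameters.** We may assume that $\epsilon$ is small. Set $\eta=\epsilon/3$ and $H=\lceil3/\epsilon\rceil$. In case (a), add unused gates so that $b$ divides $g+1$. In cases (b) and (c), set $\ell=g+1$.

Let $L$ be the least multiple of $g+1$ that is at least $\kappa nD$ and, in case (b), also at least $\ell^{1/\delta}$. Put

$$k=n(g+1)+Lq,\qquad F=Ln.$$

Then $k$ is a multiple of $g+1$, so the batches are well defined. Asymptotic notation refers to $\kappa\to\infty$, and we take $\kappa$ large.

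Define

$$a_r=\lceil L^2e^{-r/L}\rceil\quad(1\le r\le L),\qquad a_0=\lfloor L^3/e\rfloor-2L^2 .$$

Before rounding, consecutive $a_r$ with $r\ge1$ differ by at least $L/e$. Hence $L^2\ge a_1>\dots>a_L\ge L^2/e$. Bounding the terms with $r'>r$ by an integral gives, for $1\le r\le L$,

$$a_0+\sum_{r'=r}^La_{r'}\le a_0+L^2+L+L^3(e^{-r/L}-e^{-1})\le La_r.\tag{4}$$

We also have

$$\sum_{r=1}^La_r=(1-e^{-1}+o(1))L^3,\qquad A:=\sum_{r=0}^La_r=(1+o(1))L^3.\tag{5}$$

Associate with each *rank* $r\in[L]$ the $q$ reading positions that follow position $n(g+1)+(r-1)q$. Ranks whose positions all lie in the same batch form a *group*. A rank whose positions meet several batches forms a group by itself.

**The user.** Draw three independent uniform secrets: the key $\mathbf s$, an index $h^*\in[H]$, and a permutation $\pi$ of $[L]$ that maps each group to itself. Put $\pi(0)=0$. There are three kinds of features.

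- The *main features* are the tuples $(h,u,z,j)\in[H]\times\{0,\dots,L\}\times[N]\times[Lq]$. The weight is $a_{\pi(u)}$ if $h=h^*$, and 0 otherwise.
- For $u\in[L]$ and $i\in[n]$ there is a flag $(u,i)$ of weight $i$.
- For each $i\in[n]$ there are the features of a separate gadget with base $B_i=2NL^3+(n+1-i)D$. Its flags are $(1,i),\dots,(L,i)$.

**The corpus.** In each round, draw $(I,P)$ from $\mathcal H$. The corpus lists the following documents in a fixed order.

- For $i\in[n]$, it has the documents of gadget $i$, built from a fresh encryption of the bit $[i\in P]$.
- For $u\in[L]$ and $i\in[n]$, the *topic document* $d_{u,i}$ contains the flag $(u,i)$ and all main features $(h,u,z,j)$ with $z\in S_i$. The documents with a given $u$ form *block* $u$, whose rank is $\pi(u)$.
- For $h\in[H]$ and $j\in[Lq]$, the *survey document* $d'_{h,j}$ contains all main features with these values of $h$ and $j$.

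The main features have total weight $V:=LqNA$. The $Lq\le k$ survey documents with $h=h^*$ cover all of them, so $U(\mathbf x_t,\mathbf y_t^*)\ge V$. Every other feature occurring in the corpus lies in a gadget document. These features therefore weigh at most

$$n(g+2)\cdot3NL^3=o(V)\tag{6}$$

in total.

All weights are integers between 0 and $W=3NL^3$. To make them Boolean, replace each feature of weight $\omega$ by $W$ copies occurring in the same documents, of which $\omega$ have weight 1 and the rest weight 0. This changes no utility, and the corpus still does not depend on $h^*$ or $\pi$. The resulting $m$ is polynomial in $\kappa$ and exceeds the number of documents.

In case (c), $g$ affects $m$ only by a constant factor. We can therefore fix $a$ with $nm^c\le\kappa^a$ for large $\kappa$ before choosing the predicate $Q$. So in every case the encryption is secure for $m^c$ rounds.

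**LEMMA 7.** *The user completes gadgets $1,\dots,n$ in turn. She then visits the blocks in order of increasing rank, and in block $u$ she reads the documents $d_{u,i}$ with $i\in P$ in order of decreasing $i$. Her batch feedback, written as sets of corpus positions, is a function of $P$ alone.*

PROOF. A topic document has total weight $NLa_{\pi(u)}+i\le2NL^3$. A survey document has total weight at most $NA\le NL^3$, by (4).

When gadget $i$ begins, documents of later gadgets have gain below $B_i-D$. Unread terminals of earlier gadgets have gain below $D+F\le2NL^3\le B_i-D$. So Lemma 6 applies to each gadget in turn. Afterwards, flag $(u,i)$ is uncovered exactly when $i\in P$.

Now suppose that the blocks of rank below $r$ have been completed, and that a proper subset of the prescribed documents has been read in the block $u$ of rank $r$. The sets indexed by $P$ are disjoint. Hence an unread $d_{u,i}$ with $i\in P$ has gain $NLa_r+i$. Every other unread document has gain at most $NLa_r$:

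- A document $d_{u,i}$ with $i\notin P$ has lost its flag.
- A document in a completed block has gain 0, since the sets indexed by $P$ cover $[N]$.
- A document in a later block has gain at most $NL(a_r-1)+n$, and $n\le L$.
- A survey document has gain at most $N(a_0+\sum_{r'\ge r}a_{r'})$, and (4) applies.
- An unread terminal has gain below $D+F\le L+L^2\le NLa_L$.

This proves the claimed sequence, which has exactly $k$ reads.

Ties occur only within a gadget. In case (a) all gadgets are read in the first batch, and in the other cases each gadget fills one batch. Finally, $\pi$ only permutes blocks that are read entirely within the same batch. The feedback therefore depends only on $P$. □

### 6.4 What can the learner gain?

PROOF OF THEOREM 4. Fix an efficient learner. For a round $t$ and a block $u$, let $J_{t,u}=\{i:d_{u,i}\in\mathbf y_t\}$.

*Step 1: With probability $1-o(1)$, no $J_{t,u}$ with $t<m^c$ is surprising.*

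Given the pairs $(I_t,P_t)$ and arbitrary ciphertexts, a polynomial-size circuit can simulate an interaction. It builds the corpora, runs the learner, and supplies the feedback that Lemma 7 assigns to $P_t$. It does not need the key. With correct ciphertexts, this is the real interaction.

Run the simulation with encryptions of zeros instead. Then $\mathbf y_t$ is computed from $I_t$ and from data independent of $I_t$, which can be hard-wired by averaging. By Lemma 5, each $J_{t,u}$ is surprising with negligible probability. There are only polynomially many pairs $(t,u)$, so the probability that any is surprising is negligible.

Now fix all $(I_t,P_t)$ and the learner's coins. Whether some $J_{t,u}$ is surprising is then decided from the ciphertexts by a polynomial-size circuit. Restoring the correct ciphertexts changes its probability by $o(1)$. This bound is uniform over the fixed data, because security is against circuits. Averaging proves the claim.

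*Step 2: Averaging over the hidden interests.*

Neither the corpora nor the feedback depend on $(h^*,\pi)$. So this pair is independent of the entire interaction, including $\mathbf y_t$.

Let $\bar a_u=\mathbf E[a_{\pi(u)}]$, which is the mean of $a_r$ over the group of $u$. A presented survey document is worth $NA$ with probability $1/H$, and 0 otherwise. By subadditivity and (6), the expected utility conditional on the interaction is at most

$$o(V)+\frac{kNA}{H}+Lq\sum_{u=1}^L\bar a_u\Big|\bigcup_{i\in J_{t,u}}S_i\Big|.\tag{7}$$

Since $k=(1+o(1))Lq$, the middle term is $(1+o(1))V/H$.

Put $\tau_u=|J_{t,u}|/q$, so that $\sum_u\tau_u\le k/q=(1+o(1))L$. If no $J_{t,u}$ is surprising, the last term of (7) is at most

$$\frac VA\sum_u\bar a_u(1-e^{-\tau_u}+\eta).$$

Define $\theta=L^{-2}(\prod_u\bar a_u)^{1/L}\le1$. The inequality of arithmetic and geometric means gives

$$\sum_u\bar a_ue^{-\tau_u}\ge L^3\theta\,e^{-1-o(1)}.$$

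We have $\sum_u\bar a_u=\sum_{r\ge1}a_r$. Also, utility never exceeds $(1+o(1))V$, so the exceptional event of Step 1 contributes $o(V)$. Using (5), we obtain

$$\mathbf E[U(\mathbf x_t,\mathbf y_t)]\le\Big(1-\frac1e-\frac\theta e+\eta+\frac1H+o(1)\Big)V.\tag{8}$$

*Step 3: The geometric mean.*

Averaging within groups cannot decrease a geometric mean. Hence in all cases

$$\theta\ge\Big(\prod_{r=1}^Le^{-r/L}\Big)^{1/L}=e^{-1/2}-o(1).$$

This gives $1-1/e-\theta/e\le\rho_\infty+o(1)$, as needed in cases (b) and (c).

In case (a), at most $b-1$ ranks meet several batches. Their values $\bar a_u$ lie in $[L^2/e,L^2]$, so they affect $\theta$ by $o(1)$. The remaining ranks form $b$ groups. In group $j$, the ratio $r/L$ runs from $(j-1)/b+o(1)$ to $j/b+o(1)$. Thus $\bar a_u=(b\mu_j+o(1))L^2$ in that group, and (3) yields

$$\theta=\prod_{j=1}^b(b\mu_j)^{1/b}+o(1)=2b\sinh\!\big(\tfrac1{2b}\big)\,e^{-1/2}+o(1).$$

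So $1-1/e-\theta/e=\rho_b+o(1)$.

Since $\eta+1/H\le2\epsilon/3$, the theorem follows from (8). □

Equation (8) explains the two extreme constants. After normalization, the user's gains decay like $e^{-x}$ on $[0,1]$. A learner that sees only the set cannot tell early blocks from late ones, and $\theta$ is the arithmetic mean $1-1/e$ of this curve. With fine batches it can favor the early blocks, and $\theta$ falls to the geometric mean $e^{-1/2}$.

### 6.5 What if the complete order is observed?

The same construction shows that Proposition 3 gives the best possible fraction, and that it needs the tie-breaking rule to be known.

**COROLLARY 8.** *Let $\ell=1$. The utility bound of Theorem 4 holds, for Boolean weights and i.i.d. corpora, in the following two settings.*

- *(i) Ties are broken by position and $\rho=1-1/e$. This requires no assumption and applies to learners with unlimited time.*
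- *(ii) The greedy user may break ties arbitrarily and $\rho=\rho_\infty$. This assumes one-way functions and applies to efficient learners.*

PROOF. In both parts, take $\pi$ to be the identity.

For (i), use any fixed instance with a solution, and a trivial circuit that reads the plaintext from a constant. Survey documents never have the largest gain, and the gains of all other documents do not depend on $h^*$. So the complete reading order is independent of $h^*$, and (7) holds. By (5), its last term is at most $(1-1/e+o(1))V$.

For (ii), delete the gadgets and flags, and set $k=Lq$. The comparison in Lemma 7 shows that the prescribed topic document still has largest gain at each step, possibly with ties. Let the user choose it. Her feedback is then a function of $P$ alone. There are no ciphertexts, so Step 1 follows directly from Lemma 5. Steps 2 and 3 are unchanged. □

Since $\rho_k\to\rho_\infty$, Algorithm 2 with $b=k$ matches part (ii) for large $k$.

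## 7. CONCLUSIONS

We determined how much utility an efficient learner can guarantee from a greedy user. With the set-valued feedback of [18], a small change to the perceptron update attains $(1-1/e)^2$, and this is optimal if one-way functions exist. Under the same assumption, coarse timestamps raise the limit only to $1-e^{-1}-e^{-3/2}$. For Boolean coverage with polynomially bounded integer weights, the complete order with known tie-breaking restores $1-1/e$.

The lower bounds are worst-case results for large $k$, and they use artificial corpora. For constant $k$, exact inference takes polynomial time and the gap disappears. The batch length in Theorem 4(c) also depends on the regret bound being ruled out. Whether batches of length two already separate the learner from the user remains open.
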